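# Kalman Recursions Recombined Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online aggregation of Kalman recursions when the state-space model switches among $M$ regimes. The optimal forecaster then aggregates $M^t$ recursions at time $t$, and we determine how many are really needed. In state dimension $d$, a deterministic algorithm keeping $O(\log^d(1/\eta))$ recursions has regret at most $\eta$ per step against the optimal forecaster, uniformly in time. No mixing or forgetting is assumed. The result covers switching noise levels under arbitrary dynamics and design. It also covers contractive switching models, where it holds for every bounded sequence of responses. We prove a matching minimax lower bound for all forecasters that issue Gaussian mixtures. Under a moment condition of order $q$ only, the optimal number becomes $\eta^{-d/q}$ up to logarithms, and the same algorithm attains it.

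## 1. Introduction

This paper is about aggregating Kalman recursions when the right model changes over time. Adjakossa, Goude and Wintenberger (2020) aggregate $M$ recursions, each tied to one model for the whole period. Their bound for random walk coefficients is of order $T^{3/2}$, and they leave open the adaptation to clusters of variance.

A natural remedy is to let the model switch among $M$ regimes. An expert is then a path $h$ of regimes. It issues the predictive density $p_t(\cdot\mid h)$ of the Kalman recursion run along $h$. Exponential weights over all paths give the optimal forecaster $p_t$. We assess a forecaster $\hat p_t$ through the regrets
$$
R_T=\sum_{t=1}^T\log\frac{p_t(y_t)}{\hat p_t(y_t)},\qquad R_T(h)=\sum_{t=1}^T\log\frac{p_t(y_t\mid h)}{\hat p_t(y_t)}.
$$
Bounds on the quadratic predictive risk will follow from these.

Each recursion depends on its whole path, so $p_t$ involves $M^t$ recursions. The problem of replacing them by a bounded number goes back to Ackerson and Fu (1970). The usual methods merge recursions (Blom and Bar-Shalom, 1988), keep the heaviest ones (Tugnait, 1982), or resample them (Chen and Liu, 2000; Doucet et al., 2001). See Hashimzade et al. (2024) for a recent account.

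Time-uniform error bounds for approximate filters typically rest on mixing or forgetting (Boyen and Koller, 1998; Del Moral and Guionnet, 2001; Le Gland and Oudjane, 2004). Van Handel (2009) obtains time-average consistency under weaker conditions, without a rate. Even under exponential forgetting, the standard bounds for truncating paths or resampling require a power of $1/\eta$ recursions for accuracy $\eta$. With no restriction on the model, approximate inference is NP-hard (Lerner and Parr, 2001).

Our condition **(H)** asks only for some filter whose error is sub-Gaussian, with a variance at most $\Gamma$ times a lower bound on the Kalman covariances. We show that the minimax number of recursions needed for a regret $\eta$ per step is
$$
N^*(\eta)\asymp\big(\sqrt\Gamma\,\log(1/\eta)\big)^d .\tag{1}
$$
In particular, $O(\log^dT)$ recursions give a bounded cumulative regret against the aggregate of all $M^T$ of them. Condition **(H)** holds whenever only the noise levels switch, within a factor $\Gamma$. The dynamics may then be unstable, the state noise singular, the design arbitrary and the chain of regimes reducible. To our knowledge, no time-uniform rate was known in this generality, and the optimal order was unknown.

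The algorithm combines two known ideas. The first is recombination by Carathéodory's theorem. It was used for Gaussian mixtures by Ghosal and van der Vaart (2001), and for cubature and filtering by Litterer and Lyons (2012) and Lee and Lyons (2016). The second is the fixed-share update of Herbster and Warmuth (1998). Together they make the reduced mixture *dominate* the unreduced one on a large set. Domination is preserved by the unnormalized Bayes update, so no stability argument is needed. Two of our lower bounds use metric entropy, in the manner of Kolmogorov and Tikhomirov (1959). Static approximation by univariate location mixtures is studied by Ma, Wu and Yang (2025).

## 2. Preliminaries

### 2.1. Switching state-space models

The regimes $(s_t)_{t\ge0}$ form a Markov chain on $\{1,\dots,M\}$ with arbitrary transition matrices $\Pi_t$. The initial state $\theta_0\sim\mathcal N(\mu_0,P_0)$ is independent of the chain. When $s_t=m$,
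$$
\theta_t=K_t^{(m)}\theta_{t-1}+b_t^{(m)}+z_t\in\mathbb R^d,\qquad y_t=X_t^{(m)\top}\theta_t+\varepsilon_t .
$$
The response may be a vector. Given the regimes and $\theta_0$, the pairs $(z_t,\varepsilon_t)$ are independent centered Gaussian vectors with covariance $\Sigma_t^{(s_t)}$. We write $\Sigma=\mathrm{diag}(Q,V)$ when the two noises are independent. We assume $\mathrm{Var}(y_t\mid\theta_{t-1},s_t)\succ0$. The coefficients are deterministic and known, and an independent random design is handled by conditioning.

The conditional density of $y_t$ given $y_{1:t-1}$ is $p_t$. The conditional law of $(s_t,\theta_t)$ given $y_{1:t}$ is the filter $\nu_t$. Under the model,
$$
\mathbb E[R_T]=\sum_{t=1}^T\mathbb E\,\mathrm{KL}(p_t\,\|\,\hat p_t).\tag{2}
$$
A forecaster has *size* $N$ if each $\hat p_t$ is a mixture of at most $N$ Gaussian densities, however they are computed. An aggregate of $N$ Kalman predictions has size $N$.

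### 2.2. The Kalman recursion

If $\theta_{t-1}\sim\mathcal N(\mu,P)$ and $s_t=m$, then $(\theta_t,y_t)$ is Gaussian. Denote its mean by $(\mu_\theta,\mu_y)$ and its covariance by $S$. The Kalman recursion returns the density $f_t^{(m)}(\cdot\,;\mu,P)$ of $y_t$ and the updated moments
$$
\mu'=\mu_\theta+S_{\theta y}S_{yy}^{-1}(y_t-\mu_y),\qquad \Phi_t^{(m)}(P)=S_{\theta\theta}-S_{\theta y}S_{yy}^{-1}S_{y\theta}.
$$
As a Schur complement, $\Phi_t^{(m)}(P)$ is nondecreasing in $P$ and in $\Sigma_t^{(m)}$.

For fixed $y_t$, define the nonnegative kernel
$$
U_t\big((m,\theta),(m',d\theta')\big)=\Pi_t(m,m')\,p(y_t\mid\theta,m')\,\mathbb P(\theta_t\in d\theta'\mid\theta,m',y_t),
$$
where the conditioning is on $\theta_{t-1}=\theta$ and $s_t=m'$. Bayes' formula reads $p_t(y_t)\nu_t=\nu_{t-1}U_t$. On a Gaussian mixture, $U_t$ applies the $M$ Kalman recursions to each component.

**Definition 2.1.** A *reference* consists of vectors $\bar\theta_t$ computed from $y_{1:t}$ and of matrices $F_t\succ0$ such that $P_0\succeq F_0$ and
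$$
P\succeq F_{t-1}\ \Longrightarrow\ \Phi_t^{(m)}(P)\succeq F_t,\qquad 1\le m\le M,\ t\ge1 .
$$
Its normalized error is $\xi_t=F_t^{-1/2}(\theta_t-\bar\theta_t)$.

Our main condition, for some $\Gamma\ge1$, is the following.

**(H)** A reference is given with $\mathbb E\exp\big(|\xi_t|^2/(4\Gamma)\big)\le2^d$ for all $t\ge1$.

We also consider a weaker condition, for $q\ge2$.

**(H$_q$)** A reference is given with $\mathbb E|\xi_t|^q\le B$ for all $t\ge1$.

### 2.3. Examples

**1. The dynamic setting with switching variances.** Suppose that $K_t$, $b_t$ and $X_t$ do not depend on the regime and that
$$
\Sigma_t\preceq\Sigma_t^{(m)}\preceq\Gamma\Sigma_t,\qquad\Sigma_t=\mathrm{diag}(Q_t,V_t).
$$
Suppose also that $P_0$, $V_t$ and $K_tK_t^\top+Q_t$ are positive definite. This includes static regression and random walk coefficients, with outliers or clusters of variance.

Let $(\bar\theta_t,F_t)$ be the Kalman recursion run with $\Sigma_t$. By monotonicity it is a reference. Its error is a fixed linear function of $\theta_0-\mu_0$ and the noises. Given any path, this error is therefore centered Gaussian with covariance at most $\Gamma F_t$. Hence **(H)** holds, even conditionally on the path.

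**2. The contractive setting.** Now every coefficient may switch. Suppose that $\|K_t^{(m)}\|\le\kappa<1$, that the two noises are independent with $V_t^{(m)}\succeq I/B$, and that all coefficients, including $\mu_0$ and $P_0$, have norm at most $B$. The state noise may vanish.

Put $\tau=(1-\kappa^2)/(2B^3)$. Replace $P_0$ by $P_0+\tau I$ and each noise covariance by
$$
\begin{pmatrix}Q+\tau(I-KK^\top)&-\tau X\\-\tau X^\top&V+\tau X^\top X\end{pmatrix}.
$$
This matrix is positive definite, because its quadratic form at $(u,v)$ is at least $\tau(1-\kappa^2)|u|^2-2\tau B|u||v|+|v|^2/B$.

Compare one step of the new model from $(\mu,P+\tau I)$ with one step of the old model from $(\mu,P)$. The means and the blocks $S_{\theta y}$, $S_{yy}$ agree, and $S_{\theta\theta}$ increases by $\tau I$. Thus all predictive densities are unchanged, while every Kalman covariance increases by $\tau I$.

We work with the new model, where $\bar\theta_t=0$, $F_t=\tau I$ is a reference. Given the path, $\theta_t$ is Gaussian with bounded mean and covariance. Hence **(H)** holds with $\Gamma$ depending only on $\kappa$ and $B$.

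## 3. Kalman recursions Recombined Online (KRO) algorithm

Fix a reference, a number $\Gamma\ge1$ and an integer
$$
a\ge d+\log(2M\Gamma^{d/2}).\tag{3}
$$
In particular $a\ge2$. Put $c_0=(2\pi)^{-d/2}$ and $\mathcal B=\{x\in\mathbb R^d:|x|^2\le16\Gamma a\}$.

### 3.1. Recombination properties

By the volume bound, $\mathcal B$ is covered by at most $(14\sqrt\Gamma)^d$ balls of radius $\sqrt{10a}/5$. Fix such a covering. For a smooth function $g$, let $\mathcal Dg\in\mathbb R^D$ list its partial derivatives of order less than $10a$ at the centers. Since $d\le a$,
$$
D\le(14\sqrt\Gamma)^d\binom{10a+d}{d}\le\big(420\sqrt\Gamma\,a/d\big)^d .
$$

**Lemma 3.1.** Let $g=\sum_i\rho_ig_i$ be a finite sum with $\rho_i\ge0$ and $\sum_i\rho_i\le1$, where the $g_i$ are Gaussian densities with covariance at least $I$. One can compute weights $\tilde\rho_i\ge0$ with the same sum, at most $D+1$ of them nonzero, such that $\tilde g=\sum_i\tilde\rho_ig_i$ satisfies
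$$
|\tilde g-g|\le2c_0e^{-10a}\quad\text{on }\mathcal B .
$$

*Proof.* While more than $D+1$ weights are positive, the corresponding vectors $(1,\mathcal Dg_i)$ satisfy a nontrivial linear relation. Move the weights along this relation until one vanishes. The procedure ends with the same total weight and $\mathcal D\tilde g=\mathcal Dg$.

Let $n=10a$ and $Z\sim\mathcal N(0,1)$. By Fourier inversion, the $n$-th derivative of $g_i$ along a vector $v$ is bounded by
$$
(2\pi)^{-d}\int|u^\top v|^ne^{-|u|^2/2}\,du=c_0|v|^n\,\mathbb E|Z|^n\le c_0|v|^n\sqrt{n!}.
$$
For $|v|\le\sqrt n/5$, the Taylor remainder of $g_i$ is thus at most
$$
c_0|v|^n/\sqrt{n!}\le c_0(e/25)^{n/2}\le c_0e^{-n}.
$$
The same bound holds for $g$ and $\tilde g$, whose Taylor polynomials agree at every center. ∎

### 3.2. KRO for individual sequences

The algorithm stores a list of quadruples $(\rho_i,m_i,\mu_i,P_i)$. At the end of step $t$, the list represents the law $\hat\nu_t=\sum_i\rho_i\,\delta_{m_i}\otimes\mathcal N(\mu_i,P_i)$.

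> **Algorithm 1: KRO**
>
> **Parameters:** The reference $(\bar\theta_t,F_t)$ and the numbers $\Gamma$ and $a$.
>
> **Initialization:** The quadruples $(\mathbb P(s_0=m),m,\mu_0,P_0)$, $1\le m\le M$.
>
> **Recursion:** For $t=1,2,\dots$ do:
>
> 1. Predict $\hat p_t=\sum_{i,m}\rho_i\,\Pi_t(m_i,m)\,f_t^{(m)}(\cdot\,;\mu_i,P_i)$.
> 2. Observe $y_t$. Replace each quadruple by its $M$ Kalman updates, with weights $\rho_i\Pi_t(m_i,m)f_t^{(m)}(y_t;\mu_i,P_i)/\hat p_t(y_t)$.
> 3. For each $m$, apply Lemma 3.1 to the quadruples in regime $m$, in the coordinates $x=F_t^{-1/2}(\theta-\bar\theta_t)$. Delete those of weight zero.
> 4. For each $m$, add the quadruple $(e^{-a}/M,\,m,\,\bar\theta_t,\,\Gamma F_t)$. Divide all weights by $1+e^{-a}$.

By induction, every covariance at time $t$ is at least $F_t$, so Lemma 3.1 applies. The number of recursions kept after each step is at most
$$
N=M(D+2)\le M\big(500\sqrt\Gamma\,a/d\big)^d .\tag{4}
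$$
The forecaster has size $MN$, and one step takes a number of arithmetic operations polynomial in $N$. Define
$$
\omega(x)=\frac{|x|^2}{\Gamma}\,\mathbf 1\{x\notin\mathcal B\}.
$$

**Theorem 3.2.** For every $T\ge1$, every sequence $y_1,\dots,y_T$ and every path $h$ of positive probability, KRO satisfies
$$
R_T+\mathrm{KL}(\nu_T\,\|\,\hat\nu_T)\le Te^{-a}+\sum_{t=1}^T\mathbb E[\omega(\xi_t)\mid y_{1:T}],
$$
$$
R_T(h)\le-\log\mathbb P(s_{0:T}=h)+Te^{-a}+\sum_{t=1}^T\mathbb E[\omega(\xi_t)\mid y_{1:T},\,s_{0:T}=h].
$$

The responses need not follow the model. The expectations are deterministic functions of the data, defined by Bayes' formula. In the second bound they are Gaussian integrals given by the Kalman smoother along $h$.

*Proof.* Fix $t$ and $m$, and use the coordinates of step 3. Let $g$ and $\tilde g$ be the densities carried by regime $m$ before and after that step. By (3), the density added in step 4 is
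$$
g_+(x)=\frac{c_0e^{-a}}{M\Gamma^{d/2}}\,e^{-|x|^2/(2\Gamma)}\ge2c_0\,e^{-2a-|x|^2/(2\Gamma)}.
$$
On $\mathcal B$ we have $g_+\ge2c_0e^{-10a}$, so $\tilde g+g_+\ge g$ by Lemma 3.1. Outside $\mathcal B$ we have $2a\le|x|^2/(2\Gamma)$ and $g\le c_0$, so $g_+\ge e^{-|x|^2/\Gamma}g$. Therefore $\tilde g+g_+\ge e^{-\omega}g$ everywhere.

Put $\chi_t(\theta)=\exp\{-e^{-a}-\omega(F_t^{-1/2}(\theta-\bar\theta_t))\}$. Since $1+e^{-a}\le\exp(e^{-a})$, we have proved the inequality of measures
$$
\hat p_t(y_t)\,\hat\nu_t\ge\chi_t\cdot(\hat\nu_{t-1}U_t).
$$
The kernels $U_t$ are nonnegative, so this inequality can be iterated from $\hat\nu_0=\nu_0$. By Bayes' formula, every $\varphi\ge0$ satisfies
$$
\hat\nu_T(\varphi)\prod_{t=1}^T\hat p_t(y_t)\ \ge\ \mathbb E\Big[\varphi(s_T,\theta_T)\prod_{t=1}^T\chi_t(\theta_t)\,\Big|\,y_{1:T}\Big]\prod_{t=1}^Tp_t(y_t).\tag{5}
$$

Both filters have densities, and that of $\hat\nu_T$ is positive. Take $\varphi=d\nu_T/d\hat\nu_T$, so that $\hat\nu_T(\varphi)=1$. Taking logarithms in (5) and applying Jensen's inequality gives the first bound.

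For the second, take $\varphi=1$ and restrict the expectation in (5) to $\{s_{0:T}=h\}$. Use the identity
$$
\mathbb P(s_{0:T}=h\mid y_{1:T})\prod_tp_t(y_t)=\mathbb P(s_{0:T}=h)\prod_tp_t(y_t\mid h),
$$
and apply Jensen's inequality conditionally on $h$. ∎

### 3.3. Time-uniform regret and predictive risk

**Theorem 3.3.** Under **(H)**, KRO satisfies
$$
\mathbb E[R_T]+\mathbb E\,\mathrm{KL}(\nu_T\,\|\,\hat\nu_T)\le2Te^{-a},\qquad T\ge1 .
$$
Under **(H$_q$)**, for any choice of $\Gamma\ge1$, the same holds with the bound $T(e^{-a}+B\Gamma^{-q/2})$.

Fix $d$ and $M$. By (4), a regret $\eta$ per step is reached with $O\big((\sqrt\Gamma\log(\Gamma/\eta))^d\big)$ recursions under **(H)**. Under **(H$_q$)**, the choice $\Gamma=(2B/\eta)^{2/q}$ gives $O\big(\eta^{-d/q}\log^d(1/\eta)\big)$ recursions.

*Proof.* The function $u\mapsto ue^{-u/4}$ decreases for $u\ge4$. Hence $\omega(x)\le16a\,e^{-4a}e^{|x|^2/(4\Gamma)}$. Under **(H)**, as $a\ge\max(d,2)$,
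$$
\mathbb E\,\omega(\xi_t)\le16a\,e^{-4a}2^d\le e^{-a}.\tag{6}
$$
Under **(H$_q$)**, use $\omega(x)\le(|x|^2/\Gamma)^{q/2}$ instead. In both cases we conclude by taking expectations in Theorem 3.2. ∎

For scalar responses, Adjakossa et al. (2020) work with the predictive risk $L_t(\hat y)=\mathbb E[(\hat y-y_t)^2\mid y_{1:t-1}]$. It is minimized by the conditional mean $y_t^*$. Suppose we have a prediction $\bar y_t$ and a number $v_t>0$ such that $e_t(y)=(y-\bar y_t)/\sqrt{v_t}$ satisfies $\mathbb E\exp(e_t(y_t)^2/4)\le2$. Define the point forecast
$$
\hat y_t=\bar y_t+\int(y-\bar y_t)\,\mathbf 1\{e_t(y)^2\le16a\}\,\hat p_t(y)\,dy .
$$

**Proposition 3.4.** If the $p_t$ are the true conditional densities of the responses, then
$$
\mathbb E\sum_{t=1}^T\frac{L_t(\hat y_t)-L_t(y_t^*)}{v_t}\le64a\,\mathbb E[R_T]+Te^{-a}.
$$

*Proof.* The numerator equals $(\hat y_t-y_t^*)^2$. Splitting the integral defining $y_t^*$ at $e_t^2=16a$ gives
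$$
\frac{(\hat y_t-y_t^*)^2}{v_t}\le32a\,\|p_t-\hat p_t\|_1^2+2\,\mathbb E\big[e_t(y_t)^2\mathbf 1\{e_t(y_t)^2>16a\}\mid y_{1:t-1}\big].
$$
As in (6), the last term has expectation at most $64ae^{-4a}\le e^{-a}$. Pinsker's inequality and (2) finish the proof. ∎

## 4. Optimality of the number of recursions

In this section $c,C>0$ depend only on $d$, and also on $q$ in Section 4.2. Their values may change from line to line.

### 4.1. The sub-Gaussian case

**Theorem 4.1.** Let $\Gamma\ge4$ and let $a\ge\log\Gamma$ be an integer. There is a two-regime model satisfying **(H)**, with responses in $\mathbb R^d$, on which every forecaster of size $N\le c(\sqrt\Gamma a)^d$ has
$$
\liminf_{T\to\infty}\mathbb E[R_T]/T\ge e^{-Ca}.
$$

Let $N^*(\eta)$ be the least size such that every model satisfying **(H)** admits a forecaster of that size with $\limsup\mathbb E[R_T]/T\le\eta$. Theorems 3.3 and 4.1 prove (1) for $M\ge2$, $\Gamma\ge4$ and $\eta\le\Gamma^{-C}$, with constants depending only on $d$ and $M$.

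We need a counting lemma. Call $\varphi$ a *$\delta$-test* if it is $1$-Lipschitz, bounded by $1$ and supported in $\{|x|\le1/\delta\}$.

**Lemma 4.2.** For $0<\delta\le1/2$, the mixtures of $N$ Gaussian densities on $\mathbb R^d$ can be split into at most $(N/\delta)^{CN}$ classes such that $|\int\varphi(g-g')|\le\delta$ for all $g,g'$ in the same class and all $\delta$-tests $\varphi$.

*Proof.* A law $\mathcal N(\mu,P)$ gives mass at most $\delta/8$ to the ball $\{|x|\le1/\delta\}$ unless $|\mu|+\|P\|\le\delta^{-C}$. For large $\|P\|$ this follows by projecting on the top eigenvector. For bounded $\|P\|$ and large $|\mu|$ it follows from Markov's inequality. Give all these laws one label.

For the other laws, the integral of $\varphi$ varies by at most $|\mu-\mu'|+\|P^{1/2}-P'^{1/2}\|_F$. Label them by rounding $(\mu,P^{1/2})$ to precision $c\delta$. A class is specified by $N$ labels and by the weights rounded to precision $c\delta/N$. ∎

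*Proof of Theorem 4.1.* Let $k=\lceil\sqrt\Gamma a\rceil$ and $n=k^d\le e^{Ca}$. Let $b_0=0$ and let $b_1,\dots,b_n$ be the points of $a^{-1/2}\{1,\dots,k\}^d$. Then $|b_j|^2\le4d\Gamma a$. Put $\beta=2^{-a}e^{-4da}/(5n)$, and consider the $2^{an}$ probability vectors $w=(w_0,\dots,w_n)$ with $w_j\in\{\beta,2\beta,\dots,2^a\beta\}$ for $j\ge1$.

Each $w$ defines a periodic model with steps $j=0,\dots,n$ and independent regimes:

- At step $0$, both regimes redraw the state from $\mathcal N(0,I)$.
- At step $j\ge1$, the state is redrawn from $\mathcal N(b_j,I)$ with probability $w_j/(w_0+\dots+w_j)$. Otherwise it is unchanged.
- The design is $0$, except at step $n$ where it is $I$. The observation noise is $\mathcal N(0,I)$.

A reference is $\bar\theta_t=0$ with $F_t=I$, except that $F_t=I/2$ at step $n$. At any time $\theta_t$ has the law of $b+Z$, where $Z\sim\mathcal N(0,I)$ is independent of $b$ and $\mathbb P(b=b_j)\le\frac54w_j$. Since $\sum_{j\ge1}w_je^{|b_j|^2/\Gamma}\le1/5$,
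$$
\mathbb Ee^{|\xi_t|^2/(4\Gamma)}\le\mathbb Ee^{|b|^2/\Gamma}\,\mathbb Ee^{|Z|^2/4}\le\tfrac54\,2^{d/2}\le2^d .
$$
So **(H)** holds. At step $n$, whatever the past, $p_t$ is the density $f_w$ of $\sum_jw_j\mathcal N(b_j,2I)$.

Let $\phi_w$ be the characteristic function of $f_w$. Then $w_j$ is the average of $e^{|u|^2-iu^\top b_j}\phi_w(u)$ over the cube $[-\pi\sqrt a,\pi\sqrt a]^d$. If $w\ne w'$, some $u$ in this cube therefore satisfies
$$
|\phi_w(u)-\phi_{w'}(u)|\ge\beta e^{-\pi^2da}\ge e^{-Ca}.\tag{7}
$$

Suppose that $f_w$ and $f_{w'}$ are within $L^1$ distance $\delta$ of two mixtures in the same class. Then $|\int\varphi(f_w-f_{w'})|\le3\delta$ for every $\delta$-test. Apply this to $\cos(u^\top x)$ and $\sin(u^\top x)$, divided by $1+|u|$ and cut off between the radii $1/\delta-1$ and $1/\delta$. By Markov's inequality the cutoff affects a mass at most $C\sqrt{\Gamma a}\,\delta$. Thus $|\phi_w(u)-\phi_{w'}(u)|\le e^{Ca}\delta$. This contradicts (7) if $\delta=e^{-C_1a}$ with $C_1$ large.

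For this $\delta$, each class approximates at most one $f_w$. When $N\le cn$, the number of classes is at most $e^{CaN}<2^{an}$. Hence some $f_w$ is at distance more than $\delta$ from every mixture of $N$ Gaussians. In that model, (2) and Pinsker's inequality give a regret of at least $\delta^2/2$ in each period of $n+1\le e^{Ca}$ steps. ∎

### 4.2. The heavy-tailed case

The next result shows that the sub-Gaussian condition cannot be dropped. It also shows that KRO is optimal under **(H$_q$)** up to logarithms.

**Theorem 4.3.** Let $q\ge2$. For every large $N$ there is a three-regime model satisfying **(H$_q$)** with $B=C$, with responses in $\mathbb R^d$, on which every forecaster of size $N$ has
$$
\liminf_{T\to\infty}\mathbb E[R_T]/T\ge cN^{-q/d}/\log N .
$$

*Proof.* Choose $r$ so that $\mathcal N(0,2I)$ gives mass $0.99$ to the centered ball of radius $r$, and put $\Delta=12dr$. Let $k$ be the least integer with $2^{kd}\ge4N$, and let $\gamma=2^{-kq}$.

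A period has $kd+1$ steps. The first step redraws the state from $\mathcal N(0,I)$. With probability $1-\gamma$ the chain then rests for the whole period, and the state does not move. Otherwise it chooses uniformly between its two other regimes at each step. These choices decide whether to add $\Delta2^j$ to coordinate $i$, for $0\le j<k$ and $1\le i\le d$. Only the last step is observed, with design $I$ and noise $\mathcal N(0,I)$. With the reference of the previous proof, $\mathbb E|\xi_t|^q\le C+C\gamma2^{kq}\le C$.

The last predictive density $f$ is a mixture of laws $\mathcal N(b,2I)$. It puts weight $1-\gamma$ at $b=0$ and spreads weight $\gamma$ uniformly over the grid $\Delta\{0,\dots,2^k-1\}^d$.

Let $g$ be a mixture of $N$ Gaussians. Call a grid point $b$ *free* if $|b|\ge k\Delta$ and every mean of $g$ is at distance at least $\Delta/2$ from $b$. At most $N+k^d$ points are not free, so at least half are free for large $N$. Let $A$ and $A'$ be the unions over free $b$ of the balls $\{|x-b|\le r\}$ and of the shells $\{2r\le|x-b|\le4r\}$. For large $N$,
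$$
f(A)\ge0.49\,\gamma,\qquad f(A')\le\gamma/100+Ce^{-ck^2}\le\gamma/50 .
$$

Take a component of $g$ with mean $\mu$, and a free point $b$. The homothety of center $\mu$ and ratio $1-3r/|b-\mu|$ maps the ball around $b$ into its shell. It does not decrease the density of the component, and its Jacobian is at least $(1-1/(2d))^d\ge1/2$. The shells are disjoint, so $g(A')\ge g(A)/2$.

Thus $g(A)\le\gamma/5$ or $g(A')\ge\gamma/10$. In both cases
$$
\mathrm{KL}(f\,\|\,g)\ge\int(\sqrt f-\sqrt g)^2\ge c\gamma\ge cN^{-q/d}.
$$
This loss is incurred once in every $kd+1\le C\log N$ steps. ∎

### 4.3. The static iid setting

The two models above depend on the target accuracy. The exponent $d$ is already forced by one fixed regression model with scalar responses.

Let $\theta\sim\mathcal N(0,I_d)$ be static and $y_t=X_t^\top\theta+\varepsilon_t$, with $X_t$ iid uniform on $[-1,1]^d$. The regimes are iid. The noise variance is $1$ with probability $1/(1+\sqrt2)$, and $2$ otherwise. Given the design, this is Example 1 with $\Gamma=2$.

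**Theorem 4.4.** For every large integer $J$ there is a time $t\le CJ^d$ with the following property. With probability at least $3/4$, the posterior density of $\theta$ at time $t$ is at $L^1$ distance more than $e^{-CJ\log J}$ from every mixture of at most $cJ^d$ Gaussians. The same holds for any fixed family of at most $\exp(cJ^{d+1}\log J)$ densities.

Filtering to accuracy $\eta$ thus requires $c\,(\log(1/\eta)/\log\log(1/\eta))^d$ recursions, while Theorem 3.3 achieves it at that time with $O(\log^d(1/\eta))$. The last assertion shows that an algorithm of any kind needs $(\log(1/\eta))^{d+1-o(1)}$ bits of memory.

We use a classical estimate on the propagation of smallness.

**Lemma 4.5.** Let $G$ be holomorphic near the polydisc $\{|z_i|\le7/2\}\subset\mathbb C^k$, with $|G|\le1$ on it. Let $E\subset[-1,1]^k$ have measure at least $\sigma>0$. Then $|G|\le A(\sup_E|G|)^{\vartheta}$ on the unit polydisc, where $A,\vartheta>0$ depend only on $k$ and $\sigma$.

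*Proof.* For $k=1$, choose $n$ points of $E$ at mutual distances at least $\sigma/(2n)$. On the unit disc, the Lagrange interpolant is bounded by $A_1^n\sup_E|G|$ with $A_1=A_1(\sigma)$. Hermite's formula bounds the interpolation error by $2(4/5)^n$. Optimizing $n$ gives the claim.

For $k>1$, Fubini's theorem gives a set of values of the last coordinate, of measure bounded below, whose sections of $E$ have measure bounded below. Apply the induction hypothesis on these sections, and then the case $k=1$ in the last coordinate. ∎

*Proof of Theorem 4.4.* Put $\Lambda=J\log J$. Up to an additive constant, the log-density of the noise is
$$
\psi(e)=-3e^2/8+\log\cosh(e^2/8).
$$
It is holomorphic for $|e|<\sqrt{4\pi}$, and $\sqrt{4\pi}>7/2$. By the product formula for $\cosh$, its Taylor coefficient of degree $4j$ has modulus at least $(4\pi)^{-2j}/j$.

Let $\mathcal A$ be the set of multi-indices $\alpha$ with $|\alpha|\le J$ and $|\alpha|\equiv3\pmod4$, and let $n=|\mathcal A|\asymp J^d$. Denote the posterior density at time $t$ by $f$. At the true parameter,
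$$
S:=\big(\partial^\alpha\log f(\theta)\big)_{\alpha\in\mathcal A}=\sum_{i=1}^tW(\varepsilon_i,X_i),\qquad W(e,x)=\big(\psi^{(|\alpha|)}(e)(-x)^\alpha\big)_{\alpha\in\mathcal A}.
$$
Write $W'=\partial_eW$. By Cauchy's estimates, $W'$ and $\partial_eW'$ are bounded by $\exp(C\Lambda)$ on the polydisc of radius $7/2$.

*Step 1: the vector $S$ is spread out.* For any unit vector $v$, the function $v^\top W'$ has a Taylor coefficient $\pm v_\alpha\psi^{(|\alpha|+1)}(0)$ of modulus at least $\exp(-C\Lambda)$. By Lemma 4.5 and Cauchy's estimates, $|v^\top W'|\ge\lambda:=\exp(-C_1\Lambda)$ on at least half of $[-1,1]^{d+1}$. The pair $(\varepsilon_i,X_i)$ falls in this set with probability at least a constant $p_0>0$.

Partition $[-1,1]$ into intervals of equal length $\beta\asymp\exp(-C_2\Lambda)$, with $C_2$ large. When $|\varepsilon_i|\le1$, let $\varepsilon_i^0$ be the left end of its interval. Going through the indices in order, select $i$ if $|\varepsilon_i|\le1$ and $W'(\varepsilon_i^0,X_i)$ is at distance at least $\lambda/2$ from the span of the vectors already selected.

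Until $n$ indices are selected, each index is selected with conditional probability at least $p_0$. Indeed, take $v$ orthogonal to the current span. Set $t=\lceil10n/p_0\rceil$. By Markov's inequality, the event $\mathcal E$ that $n$ indices are selected by time $t$ has probability at least $0.9$.

On $\mathcal E$, condition on $\theta$, the design, the intervals and the unselected noises. The selected offsets $u_i=\varepsilon_i-\varepsilon_i^0$ are independent, with densities at most $2/\beta$. Taylor's formula gives
$$
|S-S^0-Hu|\le\exp(C\Lambda)\beta^2,\qquad|\det H|\ge(\lambda/2)^n,
$$
where $S^0$ and $H$ are fixed by the conditioning. For $C_2$ large and every $z\in\mathbb R^n$, it follows that
$$
\mathbb P\big(\mathcal E,\ |S-z|\le\beta^2\mid\theta\big)\le\big(\exp(C\Lambda)\beta/\lambda\big)^n\le\exp(-n\Lambda).\tag{8}
$$

*Step 2: an approximation of $f$ determines $S$.* Let $\mathcal E'=\{|\theta|\le t,\ f(\theta)\ge1/t\}$. For every $r>0$ we have $\mathbb P(f(\theta)<1/t)\le\mathbb P(|\theta|>r)+Cr^d/t$. Hence $\mathbb P(\mathcal E')\to1$ as $J\to\infty$.

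The density $f$ is a mixture of Gaussians with covariance at least $I/(1+dt)$. It is therefore entire, and $f$ and its gradient are bounded by $t^C$ within distance $1/t$ of $\mathbb R^d$. On $\mathcal E'$ we get $|f/f(\theta)-1|\le1/2$ on a polydisc of center $\theta$ and radius $4\varrho$, with $\varrho=t^{-C}$. On this polydisc $\log f$ is holomorphic and bounded by $C\log t$.

Consider two outcomes in $\mathcal E'$ with the same $\theta$. Suppose that their posteriors $f,f'$ are within $L^1$ distance $\delta\le1/(2t)$ of two members of one class of Lemma 4.2. Testing against tent functions of radius $\delta^{1/(d+2)}$ gives $|f-f'|\le t^C\delta^{1/(d+2)}$ on $\theta+[-\varrho,\varrho]^d$. A bound of the same form then holds for $\log f-\log f'$. Lemma 4.5 and Cauchy's estimates yield
$$
|S-S'|\le J!\,\varrho^{-J}t^C\delta^c\le\beta^2
$$
for $\delta=\exp(-C_3\Lambda)$ with $C_3$ large.

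*Conclusion.* Fix a class. By Step 2 and (8), the probability that $\mathcal E\cap\mathcal E'$ holds and $f$ is within $\delta$ of this class is at most $\exp(-n\Lambda)$. For $N\le cn$ there are at most $\exp(n\Lambda/2)$ classes, and a union bound finishes the proof. For a fixed family of densities, take each density as its own class. ∎

## 5. Discussion and examples

### 5.1. The dynamic setting

In Example 1, take the least integer $a\ge\log T$ satisfying (3). KRO keeps $O(\log^dT)$ recursions and has $\mathbb E[R_T]\le2$. The constant in the number of recursions depends only on $d$, $M$ and $\Gamma$. It does not depend on the design, the dynamics or the size of the state noise, and the responses are unbounded.

The regimes need not be random. Suppose that the data are generated along an unknown fixed path $h$ with $k$ switches, and let $T\ge2$. Run KRO with a chain that starts uniformly and moves to a uniformly chosen other regime with probability $1/T$. Since **(H)** holds conditionally on $h$, Theorem 3.2 and (6) give
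$$
\mathbb E[R_T(h)]\le(k+1)\log(MT)+4 .
$$

For scalar responses, Proposition 3.4 applies with $p_t(\cdot\mid h)$ as the true density. Take for $\bar y_t$ the prediction of the reference, and for $v_t$ its nominal innovation variance multiplied by $\Gamma$. By monotonicity, $v_t$ is at most $\Gamma$ times the risk of the Kalman recursion that knows $h$. Against that recursion, whose prediction is $y_t^*$, we obtain
$$
\mathbb E\sum_{t=1}^T\Big(\frac{L_t(\hat y_t)}{L_t(y_t^*)}-1\Big)=O\big((k+1)\log^2T\big).
$$

### 5.2. The contractive setting with adversarial responses

In Example 2 the stochastic assumption can be removed altogether.

**Theorem 5.1.** In Example 2 there is $\Gamma$, depending only on $\kappa$ and $B$, such that for every sequence with $|y_t|\le B$, every $T$ and every path $h$, KRO satisfies
$$
R_T\le2Te^{-a},\qquad R_T(h)\le-\log\mathbb P(s_{0:T}=h)+2Te^{-a}.
$$

*Proof.* By Theorem 3.2 and (6), it suffices to verify the inequality in **(H)** conditionally on $h$ and $y_{1:T}$. Here constants depend only on $\kappa$ and $B$, and we may assume $\kappa\ge1/2$.

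Condition on $h$, and let $G$ be the covariance matrix of $y=y_{1:T}$. Given $y$, the vector $\xi_t$ is Gaussian. Its covariance is at most $\mathrm{Var}(\xi_t)\preceq CI$, and its mean is
$$
\mathbb E\xi_t+\mathrm{Cov}(\xi_t,y)\,G^{-1}(y-\mathbb Ey).
$$
We only need to bound this mean. By contraction, $\mathbb E\xi_t$ and $\mathbb Ey_u$ are bounded, $\|\mathrm{Cov}(\xi_t,y_u)\|\le C\kappa^{|t-u|}$ and $\|G_{uv}\|\le C\kappa^{|u-v|}$. It remains to bound $\sum_v\|(G^{-1})_{uv}\|$. We use a standard decay argument, as in Demko et al. (1984).

We have $I/B\preceq G\preceq\beta I$ for a constant $\beta$. Thus $G^{-1}=\beta^{-1}\sum_{j\ge0}A^j$, where $A=I-G/\beta$ has norm at most a constant $\lambda<1$. The norm $\max_u\sum_v\|A_{uv}\|\kappa^{-|u-v|/2}$ is submultiplicative and at most $C$. For $0<\gamma<1$ this gives
$$
\|(A^j)_{uv}\|\le\min\big(\lambda^j,\ C^j\kappa^{|u-v|/2}\big)\le(\lambda^{1-\gamma}C^\gamma)^j\,\kappa^{\gamma|u-v|/2}.
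$$
For small $\gamma$, the right side is summable in $j$ and $v$, uniformly in $T$. ∎

## 6. Conclusion

In a switching state-space model satisfying **(H)**, the exponentially many Kalman recursions of the optimal forecaster can be replaced by a number of order $(\sqrt\Gamma\log(1/\eta))^d$, at a cost $\eta$ per step over any horizon. This order is minimax optimal. The guarantee comes from a deterministic inequality and uses no forgetting of the past.

The exactly matching lower bound uses vector responses and time-varying coefficients. For a fixed scalar model, our lower bound concerns the state filter and leaves a factor $(\log\log(1/\eta))^d$. We have assumed exact arithmetic, have not optimized the constants and report no numerical experiment. Continuous regimes, such as stochastic volatility, remain to be treated.
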